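# Neural Operators Need $K^3\log N$ Sensors to Discover Functional Clusters Without False Positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. recently showed that sampling-based neural operators approximate $K$-means clusters in a reproducing kernel Hilbert space, in a one-sided sense meant to exclude false positives. We determine the cost of such a guarantee. Consider $N$ functions in the unit ball whose optimal centers are at least $B$ apart. To recover the optimal clusters with no false positives, while missing at most a small fraction $\beta$ of the data, order $K^3\log N/(B\beta)^2$ point sensors are necessary in the worst case and always sufficient, once $N$ exceeds a fixed polynomial in $K/(B\beta)$. For general distributions and a false-positive rate $\alpha\le\beta$, the factor $\log N$ becomes $\log(e\beta/\alpha)$.

The bounds hold in every infinite-dimensional space with a complete interpolating sampling sequence, sampled at its nodes, and in Sobolev spaces sampled anywhere. The lower bounds apply to every decision rule and come from an explicit dataset with a unique optimal clustering. We also show that the worst-case excess $K$-means cost with $S$ sensors has order $\min\{1,\sqrt{K/S},K^2/S\}$. Thus the square-root rate known from feature selection is optimal up to $S\asymp K^3$, after which a faster rate holds with no separation or margin assumption.

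## 1. Introduction

A neural operator such as DeepONet [2] sees its input function through finitely many sensors. When it is used for clustering, this restriction causes two kinds of error. A function may be admitted to a cluster to which it does not belong, or left out of the one to which it does. Li, Lara Benitez, Hong, Kratsios, McNicholas and de Hoop [1] proved a universal clustering theorem aimed at the first kind. If a reproducing kernel Hilbert space (RKHS) has a complete interpolating sampling sequence, then sampling-based neural operators (SNOs) approximate the $K$-means cells of a locally compact subset in the upper Kuratowski sense. Their theorem does not bound the number of sensors, or say how many functions must be missed to keep false positives out.

In this paper we answer both questions with matching lower and upper bounds. The answer is cubic in $K$, although $K$ unrestricted linear measurements would identify every cluster exactly. An optimal partition can place a fraction $\beta$ of the data within distance of order $B\beta/K$ of its boundaries, but no closer. Resolving that distance safely takes $(K/(B\beta))^2\log N$ sensors, and this may have to be done in $K$ disjoint parts of the domain. The main difficulty is to prove that such a crowded partition can be the *global* $K$-means optimum.

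### 1.1. Problem Formulation

Let $\mathcal H\neq\{0\}$ be a separable real RKHS on $\mathcal X$ with kernel $\kappa$, and let $\mathcal X_0\subseteq\mathcal X$ be the set of permitted sensor locations. Let $G$ be a random function with law $\mu$, supported in the closed unit ball of $\mathcal H$. A *dataset* of $N$ functions, with repetitions allowed, is identified with its empirical law. For $K\ge2$, let $f_1,\dots,f_K$ minimize
$$\mathcal J_\mu(f_1,\dots,f_K)=\mathbb E\min_{k\in[K]}\|G-f_k\|^2,$$
where $[K]=\{1,\dots,K\}$. The true clusters are
$$C_k=\{g:\|g-f_k\|\le\|g-f_j\|\text{ for all }j\}.$$
We call $(\mu,f_1,\dots,f_K)$ a *$B$-separated instance* if $\|f_j-f_k\|\ge B$ for $j\ne k$.

Following [1], an SNO with sensors $x_1,\dots,x_S\in\mathcal X_0$ is a map $\hat f:\mathcal H\to\mathbb R^K$ obtained by applying a ReLU network to $(g(x_1),\dots,g(x_S))$. After absorbing the decision threshold into the last bias, its clusters are $\hat C_k=\{g:\hat f_k(g)\ge0\}$. Their false-positive and false-negative rates are
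$$\mathrm{FP}=\mu\Big(\bigcup_k(\hat C_k\setminus C_k)\Big),\qquad \mathrm{FN}=\mu\Big(\bigcup_k(C_k\setminus\hat C_k)\Big).$$
We study three quantities.

- $\mathsf S(K,B,\alpha,\beta)$ is the least $S$ such that every $B$-separated instance admits an SNO with at most $S$ sensors, $\mathrm{FP}\le\alpha$ and $\mathrm{FN}\le\beta$.
- $\mathsf S_N(K,B,\beta)$ is the same quantity for $\alpha=0$, restricted to datasets of at most $N$ functions.
- $\mathcal E(K,S)$ is the worst-case excess cost
$$\mathcal E(K,S)=\sup_\mu\ \inf_{\hat f}\ \inf_{c_1,\dots,c_K\in\mathcal H}\Big(\mathbb E\|G-c_{q(G)}\|^2-\min\mathcal J_\mu\Big).$$
Here $\hat f$ ranges over SNOs with at most $S$ sensors, and $q(g)$ is the first index maximizing $\hat f_k(g)$.

As in [1], both the sensors and the network may depend on the instance. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 1.2. Outline

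Section 2 describes the geometry of optimal clusters and our conditions on the space. Section 3 states the main theorems, and Section 4 constructs the hard dataset. Sections 5 and 6 discuss related work and conclude. The proofs are in Appendix A.

## 2. Clusters and Sensors in Hilbert Spaces

### 2.1. Structure of Optimal $K$-Means Partitions

Let $i(g)$ be the first index of a center nearest to $g$, and put
$$\Delta_j(g)=\|g-f_j\|^2-\|g-f_{i(g)}\|^2,\qquad w_j(g)=f_j-f_{i(g)}.$$
For distinct centers, the distance from $g$ to the boundary of its cell is
$$\delta(g)=\min_{j\ne i(g)}\frac{\Delta_j(g)}{2\|w_j(g)\|}.$$

**Proposition 1 (Mass Near Optimal Boundaries).** *If $f_1,\dots,f_K$ minimize $\mathcal J_\mu$, then for every $s>0$ the function $\phi_s(g)=\max_j\big(2s\|w_j(g)\|-\Delta_j(g)\big)\ge 0$ satisfies*
$$\mathbb E\,\phi_s(G)\le\pi Ks^2. \tag{2.1}$$
*For a $B$-separated instance, it follows that*
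$$\mathbb P(\delta(G)\le s)\le 2\pi Ks/B. \tag{2.2}$$

Levrard [3, Proposition 4 and Corollary 1] proved a bound of the form (2.2) for small $s$ under a continuity assumption. We need it at every scale. We also need the weighted form (2.1), which does not involve $B$.

### 2.2. Stable and Local Sampling

The first condition gives the upper bounds, and the second gives the lower bounds. Throughout, $R\ge1$.

**Definition 1 (Stability).** The pair $(\mathcal H,\mathcal X_0)$ is *$(m,R)$-stable* if there are a $\sigma$-finite measure $\nu$ and a measurable family $\chi_\omega\in\mathcal H$ such that
$$\|f\|^2\le\int\langle f,\chi_\omega\rangle^2\,d\nu(\omega)\le R\|f\|^2\qquad(f\in\mathcal H),$$
and each $\chi_\omega$ is a linear combination of at most $m$ functions $\kappa(\cdot,x)$ with $x\in\mathcal X_0$.

**Definition 2 (Locality).** The pair is *$R$-local* if for all $K$ and $n$ there are $e_{k,i}\in\mathcal H$, for $k\in[K]$ and $i\in[n]$, with two properties. At each point of $\mathcal X_0$, at most one $e_{k,i}$ is nonzero. For all real coefficients $\xi_{k,i}$, with means $\bar\xi_k=\frac1n\sum_i\xi_{k,i}$,
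$$\Big\|\sum_{k,i}\xi_{k,i}e_{k,i}\Big\|^2=\sum_k\Big(\bar\xi_k^{\,2}+\frac1{Rn}\sum_i(\xi_{k,i}-\bar\xi_k)^2\Big). \tag{2.3}$$

For $R=1$, identity (2.3) says that the $e_{k,i}$ are orthogonal with norm $n^{-1/2}$.

The hypothesis of [1] is that $\mathcal H$ has a *complete interpolating sampling* (CIS) sequence $(x_\lambda)$. This means that $f\mapsto(f(x_\lambda))_\lambda$ maps $\mathcal H$ onto $\ell^2$ and satisfies $C^{-1}\|f\|\le\|(f(x_\lambda))_\lambda\|_2\le C\|f\|$ for some $C\ge 1$.

**Proposition 2 (Examples).**

1. *An infinite-dimensional RKHS with a CIS sequence, with $\mathcal X_0=\{x_\lambda\}$, is $(1,C^4)$-stable and $1$-local.*
2. *The Sobolev space $H^r(\mathbb R^d)$, $r>d/2$, with $\mathcal X_0=\mathbb R^d$, is $(\lfloor r\rfloor+2,R_{r,d})$-stable for some $R_{r,d}<\infty$, and is $1$-local.*
3. *For each $R\ge1$ there is an RKHS on $\mathcal X=\mathcal X_0=\mathbb N$ that has $\mathbb N$ as a CIS sequence and is both $(1,R)$-stable and $R$-local.*

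The operators constructed in the proof in [1] have their sensors at the CIS nodes, so they fall under the first example.

## 3. Optimal Sensor Complexity

**Theorem 1 (The Price of Excluding False Positives).** *Let $K\ge2$, $0<B\le\frac12$ and $0<\alpha\le\beta\le10^{-7}$. Put*
$$M=\frac{RK^3}{B^2\beta^2},$$
*and let $N\ge M^2$.*

1. *If $(\mathcal H,\mathcal X_0)$ is $R$-local, then*
$$\mathsf S(K,B,\alpha,\beta)\gtrsim M\log\frac{e\beta}{\alpha},\qquad \mathsf S_N(K,B,\beta)\gtrsim M\log N.$$
2. *If $(\mathcal H,\mathcal X_0)$ is $(m,R)$-stable, then*
$$\mathsf S(K,B,\alpha,\beta)\lesssim mM\log\frac{e\beta}{\alpha},\qquad \mathsf S_N(K,B,\beta)\lesssim mM\log N.$$

**Theorem 2 (Two Rates for the Clustering Cost).** *Let $K\ge2$ and $S\ge1$.*

1. *If $(\mathcal H,\mathcal X_0)$ is $R$-local, then $\mathcal E(K,S)\gtrsim\min\{1,\sqrt{RK/S},\,RK^2/S\}$.*
2. *If $(\mathcal H,\mathcal X_0)$ is $(m,R)$-stable, then $\mathcal E(K,S)\lesssim\min\{1,\sqrt{mRK/S},\,mRK^2/S\}$.*

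*Proof.* See Appendix A.2 for the lower bounds and Appendix A.3 for the upper bounds. ∎

In all three examples of Proposition 2, the bounds match up to a constant depending only on the space and its sampling constants. In the third they match up to absolute constants, so the linear dependence on $R$ is also optimal. We have not tried to optimize numerical constants such as $10^{-7}$.

The lower bounds hold for every rule that is a function of the $S$ sampled values. No choice of width, depth, or pre-trained encoder applied to those values can improve them. Letting $\alpha\to0$ shows that no finite number of sensors achieves $\mathrm{FP}=0$ and $\mathrm{FN}\le\beta$ uniformly over datasets.

Some condition like locality is needed. In the Paley–Wiener space with $\mathcal X_0=\mathbb R$, analyticity implies that one generic sensor separates the distinct members of any finite dataset. A network can then memorize the labels.

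## 4. The Hard Dataset: Anchors, Borderline Functions and Decoys

Assume that $(\mathcal H,\mathcal X_0)$ is $R$-local. Fix integers $a,h\ge1$ and real numbers $0<B\le\frac12$, $0<t\le1$ and $p>0$ such that
$$8aB^2t^2\le R,\qquad p\le\min\{10^{-5},\,tK/32\}. \tag{4.1}$$

### 4.1. Construction

Apply Definition 2 with $n=2ah$, and divide $[n]$ into $a$ *rows* of length $2h$. Let $T$ be a uniformly random $h$-element subset of a uniformly random row. Define
$$u_k=\sum_{i=1}^n e_{k,i},\qquad z_{k,T}=2a\sum_{i\in T}e_{k,i}-u_k,\qquad y_{jk}=u_j+(1-t)u_k.$$
By (2.3), the $u_k$ are orthonormal, each $z_{k,T}$ is orthogonal to all of them, and $\|z_{k,T}\|^2=(2a-1)/R$. Each index lies in $T$ with probability $1/(2a)$, so $\mathbb Ez_{k,T}=0$.

Let $(I,J)$ be a uniformly random ordered pair of distinct elements of $[K]$. Draw a type from the following table, with the pair, the set $T$ and the type mutually independent.

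| Type | Probability | $X$ |
|---|---|---|
| anchor | $1-2p$ | $u_I$ |
| counterweight | $p$ | $u_I-(1-t)u_J$ |
| borderline | $p/2$ | $y_{IJ}$ |
| decoy | $p/2$ | $y_{IJ}+t(z_{I,T}-z_{J,T})$ |

Set $G=BX$, and let $\mu$ be its law. By (4.1), $\|G\|^2\le B^2(2+4at^2/R)\le1$. If $1/p$ is an integer, then $\mu$ is the empirical law of a dataset of size
$$\frac2p\,K(K-1)\,a\binom{2h}{h}. \tag{4.2}$$

The anchors hold the centers in place, and the counterweights make $\mathbb E[X\mid I]=u_I$. A decoy is closest to $u_I$, but it can be rewritten as
$$y_{JI}+2at\sum_{i\in T}(e_{I,i}-e_{J,i}). \tag{4.3}$$
At most sensor locations it therefore agrees with a borderline function of cluster $J$.

### 4.2. Two Properties

**Proposition 3 (Global Rigidity).** *Any $c_1,\dots,c_K\in\mathcal H$ can be renumbered so that, for every $[K]$-valued random variable $Q$,*
$$\mathbb E\|G-c_Q\|^2-\mathbb E\|G-Bu_I\|^2\ge\frac{B^2t}{5000}\,\mathbb P(Q\ne I). \tag{4.4}$$
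*In particular, $(Bu_1,\dots,Bu_K)$ is the unique minimizer of $\mathcal J_\mu$ up to order. This instance is $B$-separated, and $G$ belongs to $C_I$ and to no other cluster.*

With $p=tK/32$, a mass of $tK/32$ lies within distance $Bt/\sqrt2$ of the boundaries. Hence the factor $K$ in (2.2) is sharp.

**Proposition 4 (Hidden Decoys).** *Fix $S\le Kah/4$ sensors in $\mathcal X_0$.*

1. *If membership in $\hat C_1,\dots,\hat C_K$ depends only on the sampled values and $\mathrm{FN}\le p/8$, then $\mathrm{FP}>4^{-h}p/8$.*
2. *If $h=1$ and $q:\mathcal H\to[K]$ depends only on the sampled values, then $\mathbb P(q(G)\ne I)\ge p/8$.*

## 5. Related Work

Three lines of research bear on these results.

### 5.1. Operator Learning

The closest work is [1], which introduced SNO clustering and proposed the exclusion of false positives as its criterion. Theorem 1 is a sharp quantitative counterpart for optimal $K$-means clusters, with errors measured under the data distribution. The minimax results surveyed in [4] concern operator regression and count training examples. Classical minimax rates for $K$-means [5] also count examples. Here the distribution is known, and the resource is the number of values read from each function.

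### 5.2. Feature Selection and Sparse Decision Rules

In $\mathbb R^d$, sensors are coordinates. Building on Boutsidis et al. [6], Cohen et al. [7] showed that $O(K/\varepsilon^2)$ coordinates suffice for a $(1+\varepsilon)$-approximate clustering. In that setting, the upper bound $\sqrt{K/S}$ in Theorem 2 follows from their theorem. Herold et al. [8] find a $(1+\varepsilon)$-approximate nearest center, with failure probability $\alpha$, from $O(K\log(K/\alpha)/(\varepsilon^3\alpha^2))$ coordinates. They also prove an $\Omega(K)$ lower bound. These guarantees concern costs or distances, and allow a wrong cluster to be returned. To our knowledge, Theorem 1, the rate $K^2/S$, and the matching lower bound in Theorem 2 are new.

Our estimator combines known tools: leverage-score sampling as in [6], the median of means [9], and the intersection of confidence sets at several levels [10]. Sparsifying a linear rule by random sampling, at a cost inversely proportional to the squared margin, is also standard [11].

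### 5.3. Geometry of Optimal Quantizers

Levrard [12] obtained fast statistical rates under an assumed margin condition, and observed in [3] that optimality forces a weaker one. Proposition 1 develops that observation. Sums of two orthonormal vectors, which are equally close to two candidate centers, appear in the hardness reduction of Awasthi et al. [13]. Our borderline functions are perturbations of such sums. The rows from which $T$ is drawn are the classical disjoint-clique construction of Turán systems [14].

## 6. Conclusion

We have determined, up to constants, how the number of sensors trades against false positives, missed functions and clustering cost for sampling-based neural operators. The upper bounds, like the theorem of [1], assert that a suitable operator exists and do not analyze its training. The lower bounds leave open the possibility of choosing each sensor after reading the previous values. We do not know whether such adaptive sampling reduces the cubic dependence on $K$.

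## Appendix A. Proofs

### A.1. Proofs of the Auxiliary Results

**Proof of Proposition 1.** Let $V$ be the span of the centers. For $v\in V$, put
$$\psi(g,v)=\max_j\big(2\langle w_j(g),v\rangle-\Delta_j(g)\big).$$
The choice $j=i(g)$ shows that $\psi\ge0$. Expanding the squares gives
$$\min_j\|g-(f_j-v)\|^2=\|g-f_{i(g)}\|^2+2\langle g-f_{i(g)},v\rangle+\|v\|^2-\psi(g,v).$$
Translating the centers cannot decrease $\mathcal J_\mu$. Take $v$ to be a centered Gaussian on $V$, independent of $G$, with covariance $(\pi s^2/2)\,\mathrm{Id}$. The linear term has mean zero, so
$$\mathbb E\,\psi(G,v)\le\mathbb E\|v\|^2\le\pi Ks^2/2.$$
For fixed $g$ and $j$,
$$\mathbb E_v\psi(g,v)\ge\mathbb E_v\big[\mathbf 1_{\langle w_j,v\rangle>0}\,(2\langle w_j,v\rangle-\Delta_j)\big]=s\|w_j\|-\Delta_j/2.$$
This includes the case $w_j=0$, in which $\Delta_j=0$. Maximizing over $j$ gives $\mathbb E_v\psi(g,v)\ge\phi_s(g)/2$, which proves (2.1).

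If $\delta(g)\le s$, then some $j\ne i(g)$ has $\Delta_j\le2s\|w_j\|$, so $\phi_{2s}(g)\ge2sB$. Markov's inequality gives (2.2). ∎

**Proof of Proposition 2.** (1) For stability, take counting measure and $\chi_\lambda=C\kappa(\cdot,x_\lambda)$. There are infinitely many nodes, so we can split them into $Kn$ infinite parts. By interpolation, the functions vanishing at all nodes outside a given part form an infinite-dimensional subspace. Choose from these subspaces, in turn, one function of norm $n^{-1/2}$ orthogonal to those already chosen. This proves $1$-locality.

(2) Locality follows in the same way, using smooth functions supported in $Kn$ disjoint balls. Let $D_yf$ be the finite difference of order $l=\lfloor r\rfloor+1$ with step $y$. Each of its values uses $l+1$ values of $f$. With $\mathcal F$ the unitary Fourier transform, Plancherel's theorem gives
$$\int f(x)^2dx+\iint\frac{|D_yf(x)|^2}{|y|^{d+2r}}\,dx\,dy=\int(1+c|\xi|^{2r})\,|\mathcal Ff(\xi)|^2d\xi.$$
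Here $c=\int|e^{\mathrm iy_1}-1|^{2l}|y|^{-d-2r}dy$ is positive and finite because $0<r<l$. The right side is equivalent to $\|f\|_{H^r}^2$. Rescaling the measure proves stability.

(3) Partition $\mathbb N$ into finite blocks, with every size occurring infinitely often. Let $\Pi$ be the orthogonal projection of $\ell^2$ that averages over each block, and give $\ell^2$ the norm
$$\|f\|^2=\|\Pi f\|_2^2+R^{-1}\|f-\Pi f\|_2^2.$$
Then $\|f\|^2\le\|f\|_2^2\le R\|f\|^2$, which gives stability and the CIS property. For locality, take $K$ blocks of size $n$. Let $e_{k,i}$ be $n^{-1/2}$ times the indicator of the $i$th point of the $k$th block. ∎

### A.2. Proof of the Lower Bounds

We proceed in four steps, using the notation of Section 4.

#### Step 1 – Rigidity in the Span of the Anchors

The orthogonal projection of $X$ onto the span of the $u_k$ is
$$Y=u_I+\theta(1-t)u_J.$$
Here $\theta$ is independent of $(I,J)$, equals $1$ and $-1$ with probability $p$ each, and is otherwise $0$.

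**Lemma 1.** *Any $c_1,\dots,c_K\in\mathcal H$ can be renumbered so that, for every $[K]$-valued random variable $Q$,*
$$\mathbb E\|Y-c_Q\|^2-\mathbb E\|Y-u_I\|^2\ge\frac t{2500}\,\mathbb P(Q\ne I).$$

*Proof.* Call an index $i$ *served* if some center is within $1/10$ of $u_i$. No center is that close to two of the $u_i$. We can therefore renumber so that, for each served $i$, the center $c_i$ is a nearest one to $u_i$. Let $U$ be the set of unserved indices. Put $v_i=c_i-u_i$ for $i\notin U$, and $v_i=0$ for $i\in U$.

Let $W$ consist of $U$ together with every $i$ such that $|\langle u_i,c_k\rangle|>\|c_k\|/3$ for some $k\in U$. Bessel's inequality gives $|W|\le10|U|$. Hence the event $\mathcal B=\{I\in W\text{ or }J\in W\}$ has probability at most $20|U|/K$.

Define
$$\Psi=\|Y-c_Q\|^2-\|Y-u_I\|^2+2\theta(1-t)\langle u_J,v_I\rangle.$$
The last term has mean zero and absolute value at most $1/5$. It thus suffices to bound $\mathbb E\Psi$ from below. Expanding gives
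$$\Psi=\|u_I-c_Q\|^2-2\theta(1-t)\langle u_J,c_Q-v_I\rangle.$$
Since $\|Y-u_I\|\le1$, we always have $\Psi\ge-2$. If $\theta=0$, then $\Psi\ge\|v_I\|^2+\frac1{100}\mathbf 1_{I\in U}$. Outside $\mathcal B$, both $I$ and $J$ are served, and there are four cases.

- **$Q=I$.** Then $\Psi=\|v_I\|^2$.
- **$Q\in U$.** Then $|\langle Y,c_Q\rangle|\le\frac23\|c_Q\|$. Since $\|Y\|^2-\|Y-u_I\|^2=1$,
$$\Psi\ge1-\tfrac43\|c_Q\|+\|c_Q\|^2-\tfrac15\ge\tfrac59-\tfrac15>\tfrac13.$$
- **$Q\notin U\cup\{I\}$ and $(\theta,Q)\ne(1,J)$.** Then $\theta\langle u_J,c_Q\rangle\le\frac1{10}$, so $\Psi\ge(\sqrt2-\frac1{10})^2-\frac25>\frac13$.
- **$\theta=1$ and $Q=J$.** Then
$$\Psi=2t+2t\langle u_J,v_J\rangle+\|v_J\|^2-2\langle u_I,v_J\rangle+2(1-t)\langle u_J,v_I\rangle.$$
Put $D=\langle u_I,v_J\rangle^2+\langle u_J,v_I\rangle^2$. Using $\|v_J\|\le\frac1{10}$ and applying $2|x|\le t/2+2x^2/t$ twice gives $\Psi\ge\frac45t-\frac2tD$.

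Together these give the pointwise bound
$$\Psi\ge\mathbf 1_{\theta=0}\Big(\|v_I\|^2+\frac{\mathbf 1_{I\in U}}{100}\Big)-2\cdot\mathbf 1_{\{\theta\ne0\}\cap\mathcal B}-\frac2tD\,\mathbf 1_{\theta=1}+\frac t4\mathbf 1_{\{Q\ne I\}\setminus\mathcal B}.$$
Given either of $I$ and $J$, the other is uniform on $K-1$ indices. Bessel's inequality therefore yields
$$\mathbb ED\le\frac{2}{K-1}\mathbb E\|v_I\|^2\le\frac4K\,\mathbb E\|v_I\|^2.$$
This factor $1/K$ is what allows $p$ to be of order $tK$. Taking expectations,
$$\mathbb E\Psi\ge\Big(1-2p-\frac{8p}{tK}\Big)\mathbb E\|v_I\|^2+\Big(\frac{1-2p}{100}-80p\Big)\frac{|U|}K+\frac t4\,\mathbb P(\{Q\ne I\}\setminus\mathcal B).$$
By (4.1), the first term is nonnegative and the second is at least $0.009\,|U|/K\ge\mathbb P(\mathcal B)/2500$. Since $t\le1$, the lemma follows. ∎

#### Step 2 – The Decoys Do Not Move the Optimum

**Proof of Proposition 3.** By scaling, it suffices to prove (4.4) with $X$ in place of $G$ and $1$ in place of $B$. Put $Z=X-Y$. It is orthogonal to every $u_k$, and $\mathbb E[Z\mid I]=0$.

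For $f=\sum\xi_{k,i}e_{k,i}$, polarizing (2.3) gives
$$\langle z_{k,T},f\rangle=\frac1{Rh}\sum_{i\in T}(\xi_{k,i}-\bar\xi_k).$$
By Jensen's inequality,
$$\sum_k\mathbb E\langle z_{k,T},f\rangle^2\le\frac1{R^2n}\sum_{k,i}(\xi_{k,i}-\bar\xi_k)^2\le\|f\|^2.$$
The bound by $\|f\|^2$ extends to all $f\in\mathcal H$ by projection onto the span of the $e_{k,i}$. Now $Z=t(z_{I,T}-z_{J,T})$ for a decoy, and $Z=0$ otherwise. Hence
$$\mathbb E\langle Z,f\rangle^2\le\zeta\|f\|^2,\qquad\zeta=2pt^2/K. \tag{A.1}$$

Write $c_k=c_k'+c_k''$, with $c_k'$ in the span of the $u_j$ and $c_k''$ orthogonal to it. Renumber according to Lemma 1 applied to the $c_k'$. We have
$$\|X-c_Q\|^2-\|X-u_I\|^2=\big(\|Y-c_Q'\|^2-\|Y-u_I\|^2\big)+\big(\|c_Q''\|^2-2\langle Z,c_Q''\rangle\big).$$
Let $\pi_k=\mathbb P(Q=k)$ and $\varepsilon_k=\mathbb P(\{Q=k\}\triangle\{I=k\})$. Since $\mathbb E[Z\mathbf 1_{I=k}]=0$, we may apply Cauchy–Schwarz and (A.1) with either $\mathbf 1_{Q=k}$ or $\mathbf 1_{Q=k}-\mathbf 1_{I=k}$. This gives
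$$\big|\mathbb E[\mathbf 1_{Q=k}\langle Z,c_k''\rangle]\big|\le\sqrt{\zeta\min\{\pi_k,\varepsilon_k\}}\,\|c_k''\|.$$
Also $\pi_k+\varepsilon_k\ge1/K$, so $\min\{\pi_k,\varepsilon_k\}\le2K\pi_k\varepsilon_k$. The expectation of the second bracket is therefore at least
$$\sum_k\Big(\pi_k\|c_k''\|^2-2\sqrt{2K\zeta\pi_k\varepsilon_k}\,\|c_k''\|\Big)\ge-2K\zeta\sum_k\varepsilon_k=-8pt^2\,\mathbb P(Q\ne I).$$
Lemma 1 bounds the first bracket, and $t/2500-8pt^2\ge t/5000$. This proves (4.4).

For arbitrary centers, take $Q$ to be the index of a center nearest to $G$. Then (4.4) gives
$$\mathcal J_\mu(c_1,\dots,c_K)\ge\mathbb E\|G-Bu_I\|^2\ge\mathcal J_\mu(Bu_1,\dots,Bu_K).$$
Equality forces $Q=I$ almost surely, and then $c_k=\mathbb E[G\mid I=k]=Bu_k$. These centers are at mutual distance $\sqrt2B$. Finally, $\langle X,u_I\rangle=1>\langle X,u_k\rangle$ for $k\ne I$, so $G$ lies only in $C_I$. ∎

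#### Step 3 – Hiding Decoys from the Sensors

**Proof of Proposition 4.** Let $F_k$ be the set of indices $i$ such that $e_{k,i}$ is nonzero at some sensor. Locality gives $\sum_k|F_k|\le S$. The expected number of elements of $F_I\cup F_J$ in the random row is therefore at most $2S/(Ka)\le h/2$. Let $\mathcal O$ be the event that this number is at most $h$. By Markov's inequality, $\mathbb P(\mathcal O)\ge\frac12$.

Call $(I,J,T)$ *hidden* if $T$ is disjoint from $F_I\cup F_J$. Given any pair and row in $\mathcal O$, this has probability at least $\binom{2h}h^{-1}$. By (4.3), the decoy of a hidden triple has the same sampled values as $y_{JI}$.

(1) The borderline functions contribute $\frac p2\mathbb P(By_{IJ}\notin\hat C_I)$ to FN. Since $(I,J)$ and $(J,I)$ have the same law, $\mathrm{FN}\le p/8$ implies $\mathbb P(By_{JI}\notin\hat C_J)\le\frac14$. With probability at least $\frac14$, therefore, $\mathcal O$ holds and $By_{JI}\in\hat C_J$. If the triple is also hidden, then its decoy, scaled by $B$, lies in $\hat C_J\setminus C_J$. Hence
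$$\mathrm{FP}\ge\frac p2\cdot\frac14\binom{2h}h^{-1}>\frac p8\,4^{-h}.$$

(2) For $h=1$, the triple is hidden with probability at least $\frac14$. In that case $q$ gives the same label to the scaled decoy, whose true label is $I$, and to $By_{JI}$, whose true label is $J$. At least one of them is mislabeled. The conditional error probabilities for the decoy and borderline types thus sum to at least $\frac14$. Each type has probability $p/2$, which proves the claim. ∎

#### Step 4 – Choice of Parameters

**Proof of Theorem 1(1).** Choose
$$p=\frac1{\lfloor1/(32\beta)\rfloor}\in[32\beta,64\beta],\qquad t=\frac{32p}K,\qquad a=\Big\lfloor\frac R{8B^2t^2}\Big\rfloor\ge\frac R{16B^2t^2}.$$
Then (4.1) holds, and $Kah/4\ge2^{-28}Mh$. Propositions 3 and 4 give a $B$-separated instance on which every rule with at most $2^{-28}Mh$ sensors satisfies
$$\mathrm{FN}\le\beta\quad\Longrightarrow\quad\mathrm{FP}>4^{1-h}\beta. \tag{A.2}$$
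Take $h=1+\lfloor\log_4(\beta/\alpha)\rfloor$. Then $4^{1-h}\beta\ge\alpha$ and $h\gtrsim\log(e\beta/\alpha)$, which proves the first bound.

For the second, take $h=\lfloor\frac14\log_4N\rfloor$. Since $N\ge M^2\ge256$, we have $h\ge1$ and $h\gtrsim\log N$. By (4.2), the dataset has size at most
$$\frac{RK^4}{B^2\beta^3}\,4^h\le M^{3/2}N^{1/4}\le N.$$
By (A.2), a rule with at most $2^{-28}Mh$ sensors and $\mathrm{FN}\le\beta$ makes a false positive on this dataset. ∎

**Proof of Theorem 2(1).** Choose
$$B=\tfrac12,\quad h=1,\quad a=\lceil4S/K\rceil,\quad t=\min\{1,\sqrt{R/(2a)}\},\quad p=\min\{10^{-5},tK/32\}.$$
Then (4.1) holds and $S\le Kah/4$. Given a labeling by sampled values and any centers, renumber both as in Proposition 3. By (4.4) and Proposition 4(2), the excess cost is at least $B^2tp/40000$.

Since $a\le\max\{1,8S/K\}$, we have $t\ge\frac14\min\{1,\sqrt{RK/S}\}$. Therefore
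$$tp\gtrsim\min\{t,Kt^2\}\gtrsim\min\{1,\sqrt{RK/S},\,RK^2/S\}.\qquad∎$$

### A.3. Proof of the Upper Bounds

Assume that $(\mathcal H,\mathcal X_0)$ is $(m,R)$-stable. Fix $\mu$ and optimal centers $f_1,\dots,f_K$. Let $V$ be a subspace containing them with $1\le\dim V\le K$, and let $P$ be the orthogonal projection onto $V$.

#### Step 1 – Estimating the Projection from Samples

**Lemma 2.** *For every $n\ge1$ there is a random map $\hat y:\mathcal H\to V$ such that, for all $\|g\|\le1$ and $s\ge0$,*
$$\mathbb P\big(\|\hat y(g)-Pg\|\ge s\big)\le4e^{-s^2/\eta^2},\qquad\eta^2=\frac{200RK}n.$$
*Each realization of $\hat y$ is a Borel function of the values at $mn$ or fewer fixed points of $\mathcal X_0$.*

*Proof.* Define $A$ by $\langle Af,g\rangle=\int\langle f,\chi_\omega\rangle\langle g,\chi_\omega\rangle\,d\nu$, so that $\mathrm{Id}\preceq A\preceq R\,\mathrm{Id}$. Put $b_\omega=PA^{-1}\chi_\omega$. Then
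$$\lambda:=\int\|b_\omega\|^2d\nu=\operatorname{tr}(PA^{-1}P)\in(0,K].$$
Draw $\omega_1,\dots,\omega_n$ independently from $\lambda^{-1}\|b_\omega\|^2d\nu$, and set
$$U_i=\lambda\,\langle g,\chi_{\omega_i}\rangle\,b_{\omega_i}/\|b_{\omega_i}\|^2.$$
These vectors use at most $mn$ values of $g$. They satisfy $\mathbb EU_i=Pg$ and $\mathbb E\|U_i\|^2\le RK$.

Put $\rho^2=RK/n$. For each $l\in[n]$, form $l$ disjoint groups of $\lfloor n/l\rfloor\ge n/(2l)$ of these vectors. Let $O_l\subseteq V$ be the open set of points at distance less than $\sqrt{32l}\,\rho$ from more than half of the group means. Two majorities intersect, so $O_l$ has diameter at most $\sqrt{128l}\,\rho$.

By Chebyshev's inequality, each group mean is at distance at least $\sqrt{32l}\,\rho$ from $Pg$ with probability at most $1/16$. Hence
$$\mathbb P(Pg\notin O_l)\le2^l16^{-l/2}=2^{-l}.$$
For $l>n$, put $O_l=\{y\in V:\|y\|<2\}$. The same diameter and probability bounds hold for these sets.

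Take the least $l$ for which the open set $\bigcap_{j\ge l}O_j$ is nonempty. Let $\hat y(g)$ be the first point of a fixed dense sequence in $V$ that lies in it. This is a Borel function of $U_1,\dots,U_n$.

For any $l\ge1$, with probability at least $1-2^{1-l}$ we have $Pg\in\bigcap_{j\ge l}O_j$. In that event both $Pg$ and $\hat y(g)$ lie in $O_l$. Taking $l=\lfloor s^2/(128\rho^2)\rfloor$ gives
$$\mathbb P(\|\hat y(g)-Pg\|>s)\le4\cdot2^{-s^2/(128\rho^2)}\le4e^{-s^2/\eta^2},$$
which is trivial if $l=0$. By continuity of the right side, the bound also holds with $\ge s$. ∎

#### Step 2 – From Decision Rules to Neural Operators

**Lemma 3.** *Fix sensors $x_1,\dots,x_S$, Borel sets $E_1,\dots,E_K\subseteq\mathbb R^S$ and $\varepsilon>0$. There is an SNO $\hat f$ with these sensors such that the following holds for all $k$, outside a set of $\mu$-measure at most $\varepsilon$: $\hat f_k(g)>0$ if $(g(x_1),\dots,g(x_S))\in E_k$, and $\hat f_k(g)<0$ otherwise.*

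*Proof.* The law of the sample vector has compact support. Continuous functions are dense in $L^1$ of this law, and ReLU networks approximate continuous functions uniformly on compact sets [15]. Approximate each $2\cdot\mathbf 1_{E_k}-1$ within $\varepsilon/K$ in $L^1$, and apply Markov's inequality. ∎

#### Step 3 – Abstaining Near the Boundaries

**Proof of Theorem 1(2).** Define
$$\delta_k(g)=\min_{j\ne k}\frac{\|g-f_j\|^2-\|g-f_k\|^2}{2\|f_j-f_k\|}.$$
This is a minimum of affine functions whose gradients are unit vectors in $V$. It is therefore $1$-Lipschitz, and $\delta_k(g)=\delta_k(Pg)$. Moreover $\delta_{i(g)}(g)=\delta(g)$, and $\delta_k(g)\le-\delta(g)$ for $k\ne i(g)$. By (2.2), $\delta(G)>0$ almost surely, so $G$ lies in exactly one true cluster.

For $\tau>0$, use the regions $\hat C_k=\{g:\delta_k(\hat y(g))>\tau\}$. A false positive at $g$ requires $\|\hat y(g)-Pg\|\ge\delta(g)+\tau$. A false negative requires $\|\hat y(g)-Pg\|\ge\delta(g)-\tau$.

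Put $L=2\pi K/B$. By (2.2) and the layer-cake formula, $\mathbb E\,\varphi(\delta(G))\le L\int_0^\infty\varphi$ for every nonincreasing $\varphi\ge0$. Averaging over $\hat y$ and applying Lemma 2 gives
$$\mathbb E\,\mathrm{FP}\le4L\int_0^\infty e^{-(s+\tau)^2/\eta^2}ds\le4L\eta\,e^{-\tau^2/\eta^2},$$
$$\mathbb E\,\mathrm{FN}\le L\Big(\tau+4\int_0^\infty e^{-s^2/\eta^2}ds\Big)\le L(\tau+4\eta).$$

Let $\ell=\log(e\beta/\alpha)\ge1$ and $\tau=\eta\sqrt\ell$. Take the least $n$ for which $30L\eta\sqrt\ell\le\beta$, so that $n\lesssim M\ell$. Then $\mathbb E\,\mathrm{FP}\le\alpha/6$ and $\mathbb E\,\mathrm{FN}\le\beta/6$. By Markov's inequality, some realization of $\hat y$ has both $\mathrm{FP}\le\alpha/2$ and $\mathrm{FN}\le\beta/2$. Lemma 3 with $\varepsilon=\alpha/2$ turns it into the required SNO, with at most $mn$ sensors.

For a dataset of at most $N$ functions, apply this with $\alpha=1/(2N)\le\beta$. Each function has mass at least $1/N$, so there are no false positives. Finally, $\log(2e\beta N)\le\log N$. ∎

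#### Step 4 – The Fast Rate

**Proof of Theorem 2(2).** Taking all $c_k=0$ shows that $\mathcal E(K,S)\le1$. This settles the case $S<m$, so assume $S\ge m$ and put $n=\lfloor S/m\rfloor\ge S/(2m)$.

Every boundedly supported law on a separable Hilbert space has optimal centers [3, Proposition 1]. Projecting them onto the unit ball does not increase the cost, so we may assume $\|f_k\|\le1$.

Let $q=q(g)$ be the first index of a center nearest to $\hat y(g)$, and put $\epsilon(g)=\|\hat y(g)-Pg\|$. The affine function
$$y\mapsto\|y-f_q\|^2-\|y-f_{i(g)}\|^2$$
has gradient $-2w_q(g)$. It is nonpositive at $\hat y(g)$ and equals $\Delta_q(g)$ at $Pg$. Hence $\Delta_q(g)\le2\|w_q(g)\|\epsilon(g)$. This implies both
$$\Delta_q(g)\le4\epsilon(g)\qquad\text{and}\qquad\Delta_q(g)\le4\|w_q(g)\|\epsilon(g)-\Delta_q(g)\le\phi_{2\epsilon(g)}(g).$$

Let $\Theta\ge0$ be independent of $G$, with $\mathbb P(\Theta>s)=\min\{1,4e^{-s^2/\eta^2}\}$. Then $\mathbb E\Theta^2\le4\eta^2$. By Lemma 2, $\Theta$ stochastically dominates $\epsilon(g)$ for every fixed $g$ in the unit ball. Since $\phi_s(g)$ is nondecreasing in $s$, inequality (2.1) yields
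$$\mathbb E\,\Delta_{q(G)}(G)\le\min\{4\,\mathbb E\Theta,\ \mathbb E\,\phi_{2\Theta}(G)\}\le\min\{8\eta,\ 16\pi K\eta^2\}.$$
Some realization of $\hat y$ therefore has excess cost at most this quantity.

By Lemma 3, an SNO with the same sensors reproduces its labels outside a set of arbitrarily small measure. The cost at each point is at most $4$, so the infimum over SNOs obeys the same bound. Substituting $\eta^2\le400\,mRK/S$ completes the proof. ∎

## References

1. Y. Li, J. A. Lara Benitez, R. Hong, A. Kratsios, P. D. McNicholas, M. V. de Hoop. Neural operators can discover functional clusters. arXiv:2602.23528, 2026.
2. L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence* 3, 2021.
3. C. Levrard. Quantization/clustering: when and why does $k$-means work? arXiv:1801.03742, 2018.
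4. S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.
5. P. L. Bartlett, T. Linder, G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inform. Theory* 44, 1998.
6. C. Boutsidis, A. Zouzias, M. W. Mahoney, P. Drineas. Randomized dimensionality reduction for $k$-means clustering. *IEEE Trans. Inform. Theory* 61, 2015.
7. M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.
8. M. G. Herold, D. Nanongkai, J. Spoerhase, N. Varma, Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.
9. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
10. L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2016.
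11. R. E. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* 26, 1998.
12. C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* 43, 2015.
13. P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean $k$-means. *SoCG*, 2015.
14. A. Sidorenko. What we know and what we do not know about Turán numbers. *Graphs Combin.* 11, 1995.
15. M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
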